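# SETS OF UNIQUENESS FOR THE ISING MODEL: NP-COMPLETENESS AT $k+1$ POINTS, AND THE HARDNESS OF MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $U\subseteq\{-1,+1\}^k$ is a *set of uniqueness in degree $q$* if no nonzero non-negative function of degree at most $q$ vanishes on it. For $q=2$ this is the condition under which a sample with support $U$ has a maximum likelihood estimator in the Ising model with arbitrary couplings and fields. We prove that deciding this condition is NP-complete, even when $U$ has the least possible size $k+1$. The passage to that size rests on a universality theorem: every set of uniqueness in degree $2$ is a coordinate projection of a smallest one in a cube of polynomially larger dimension. For every $\varepsilon>0$ we also show that, for samples of at most $k^{1+\varepsilon}$ points, it is NP-hard to approximate the optimal logarithmic loss of the Ising model within a factor $k^{1-\varepsilon}$. For each fixed $q\ge2$, recognising sets of uniqueness in degree $q$ remains NP-complete within a factor $1+k^{-1/2}$ of the least size, and for $q=3$ at exactly the least size.

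## 1. Introduction

**The objects.** Write $Q_k=\{-1,+1\}^k$. Let $B_q^k$ be the space of functions on $Q_k$ of degree at most $q$, and $(B_q^k)_+$ its non-negative cone. We call $U\subseteq Q_k$ a *set of uniqueness in degree $q$* if the only member of $(B_q^k)_+$ vanishing on $U$ is $0$. The least size of such a set is $u(k,q)$.

The *Ising model* consists of the probability mass functions $p>0$ on $Q_k$ with $\log p\in B_2^k$. For a sample $x_1,\dots,x_n$, its *optimal loss* is

$$\mathcal L=\inf_p\Big(-\frac1n\sum_{i=1}^n\log_2p(x_i)\Big)\in[0,k].$$

A minimiser is a maximum likelihood estimator (MLE). By Bogdan, Bosy and Skalski [3, Theorem 2.2], the MLE exists exactly when $U=\{x_1,\dots,x_n\}$ is a set of uniqueness in degree $2$. The same holds in degree $q$ for interactions of order $q$. In general the likelihood has to be maximised on the *facial set* of $U$, the common zero set of the members of $(B_2^k)_+$ that vanish on $U$ [3, 8].

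**The source and its questions.** In degree $1$ the criterion is simple: $U$ must meet every half-cube [3]. Skalski and Stroiński [2] record as open the problem of finding exact conditions in higher degree, and solve it in degree $2$ for unions of Hamming levels. Our source [1] proves their conjecture that $u(k,2)=k+1$ for $k\ge3$, and leaves open the classification of the sets attaining this size.

The question also arises in practice. The linear programs of [3, 8] have size exponential in $k$, which led Wang, Rauh and Massam [9] to approximate the facial set from inside and outside.

**What is settled here.** In all computational statements $k$ is part of the input and the points are listed explicitly.

- *Existence of the MLE* (Theorems 3.2 and 4.3). Deciding whether the Ising MLE exists is NP-complete, even for samples of exactly $k+1$ points. Unless P = NP, neither the exact conditions of [2] nor the classification of [1] can be given in a form checkable in polynomial time.
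- *Universality of the smallest sets* (Theorem 4.1 and Corollary 4.2). The sets of uniqueness in degree $2$ are precisely the coordinate projections of the smallest ones. This statement is unconditional.
- *Approximation* (Theorem 5.2). Fix $0<\varepsilon<1/2$. Among samples of at most $k^{1+\varepsilon}$ points it is NP-hard to distinguish two cases. In one, the MLE exists and $\mathcal L\ge k^{1-\varepsilon}$. In the other, the facial set has at most $2^{k^\varepsilon}$ points and $\mathcal L\le k^\varepsilon$.
- *Higher degrees* (Theorem 6.3). For each fixed $q\ge2$ the problem is NP-complete for sets of at most $(1+k^{-1/2})u(k,q)$ points. For $q=3$ it is NP-complete at exactly $u(k,3)=2k$ points.

**Earlier work, and where the arguments come from.** The closest hardness results known to us take a vector of moments as input. Pitowsky [5] showed that membership in the correlation polytope is NP-complete. Montanari [6] and Bresler, Gamarnik and Shah [7] showed that recovering parameters from moments is hard. These results do not cover a sample, which is itself a certificate of membership; indeed, the point of [6] is that samples can be easier to use than their moments. The recent work of Risteski and Vuong [16] concerns a different task, learning to sample.

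Section 3 uses the idea, familiar from Papadimitriou and Wolfe [11], of an instance whose near-solutions are all easy to write down. Section 4 combines the arcsine rounding of Grothendieck, Krivine and Nesterov (see [12]) with the rounding of a nearly flat orthogonal matrix, as used for approximate Hadamard matrices [13]. The value of $u(k,q)$, needed in Section 6, goes back in another language to [4] (Remark 6.2).

**What is not claimed.** The hardness results concern worst-case samples. Theorem 5.2 is about the value $\mathcal L$ and the facial set, not about finding nearly optimal parameters, and we do not prove it at sample size exactly $k+1$. For $q\ge4$ we do not settle the complexity at exactly $u(k,q)$ points. None of the proofs has been machine-checked.

## 2. Preliminaries

For a finite list $S$, with repetitions allowed, $\mathbb E_S$ denotes the average over $S$. A *quadratic* is a polynomial of degree at most $2$. Matrix norms are operator norms.

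**Lemma 2.1.** *A set $U\subseteq Q_k$ is of uniqueness in degree $2m$ if and only if $U^\pm=\{\pm(1,x):x\in U\}\subseteq Q_{k+1}$ is of uniqueness in degree $2m+1$.*

*Proof.* If $\varphi\ge0$ is nonzero and vanishes on $U^\pm$, the same is true of $\varphi(x)+\varphi(-x)$. So only even functions matter. Setting the first coordinate equal to $1$ maps the even members of $B_{2m+1}^{k+1}$ bijectively onto $B_{2m}^k$. This bijection respects non-negativity and the two vanishing conditions. □

We shall twice use the following identity. Let $F$ be defined on a product of $r\ge2$ finite sets, and be a sum of functions of at most two coordinates each. Fix a base point $o$. Let $y^i$ agree with $y$ in coordinate $i$, and $y^{ij}$ in coordinates $i,j$, both agreeing with $o$ elsewhere. Inclusion–exclusion gives

$$F(y)=\sum_{i<j}F(y^{ij})-(r-2)\sum_iF(y^i)+\binom{r-1}{2}F(o).\tag{2.1}$$

Hence $|F|$ is at most $2r^2$ times its maximum over the points differing from $o$ in at most two coordinates.

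It is convenient to work with integer coordinates. A *box* is a set

$$\Omega=Q_v\times\prod_{j=1}^r\{-L_j,\dots,L_j\},\qquad r\ge2,\quad 1\le L_j\le L.$$

Represent the $j$-th integer coordinate as half the sum of a block of $2L_j$ spins. This gives a surjection $\pi:Q_k\to\Omega$, where $k=v+2\sum_jL_j$. A quadratic on $\Omega$ composed with $\pi$ lies in $B_2^k$.

Conversely, for $\varphi\in B_2^k$ let $\varphi^*(\omega)$ be the average of $\varphi$ over $\pi^{-1}(\omega)$. Averaging each monomial shows that $\varphi^*$ is a quadratic on $\Omega$. If $\varphi\ge0$, then $\varphi^*\ge0$, and $\varphi^*=0$ forces $\varphi=0$.

**Lemma 2.2** (lifting). *Fix $L$. From a list $S$ in $\Omega$ one can compute in polynomial time a list $U$ of $O_L(r^2)|S|$ points of $\pi^{-1}(S)$ such that*

$$\mathbb E_S\,\varphi^*\le O_L(r^4)\,\mathbb E_U\,\varphi\qquad\text{for all }\varphi\in(B_2^k)_+.$$

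*Proof.* Let $\Gamma$ be the product of the symmetric groups of the blocks. Let $\Gamma_2$ consist of its $O_L(r^2)$ elements with at most two nontrivial components. Choose $x_\omega\in\pi^{-1}(\omega)$ for each entry $\omega$ of $S$, and let $U$ list all $\tau x_\omega$ with $\tau\in\Gamma_2$.

Apply (2.1) to $F(\tau)=\varphi(\tau x_\omega)$ and average over $\Gamma$. This gives $\varphi^*(\omega)\le2r^2\sum_{\tau\in\Gamma_2}\varphi(\tau x_\omega)$. Now average over $S$. □

We call $U$ the *lift* of $S$. The last lemma is classical.

**Lemma 2.3.** *If $G$ is symmetric with unit diagonal and $\|G-I\|\le1/2$, there is a random sign vector $\zeta$ with $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^{\mathsf T}=G$.*

*Proof.* Put $F=\frac\pi2(G-I)$. The operator norm is submultiplicative for entrywise products, so the entrywise sine of $F$ has norm at most $\sinh(\pi/4)<1$. Thus $(\sin\frac\pi2G_{ij})_{ij}$ is a correlation matrix. Let $\zeta$ be the signs of a centred Gaussian vector with this covariance. Signs of standard Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$, which gives the claim. □

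## 3. The reduction

We reduce from the following NP-complete problem [10]. Given three-element subsets $C_1,\dots,C_r$ of $\{1,\dots,v\}$, with $r\ge1$, decide whether some $x\in Q_v$ is nonconstant on every $C_j$. If so, call the instance *colourable*. Put $g=v+r+1$.

Let $\Omega=Q_v\times\{-5,\dots,5\}^{r+1}$, with points $\omega=(x,y_1,\dots,y_r,s)$. Define integer-valued linear forms

$$c_j=2\sum_{i\in C_j}x_i+y_j-2s\quad(1\le j\le r),\qquad c_0=s-\sum_{j=1}^rc_j.$$

We use $(x,c)$ as linear coordinates, where $c=(c_0,\dots,c_r)$. The inverse change is

$$s=\sum_{a=0}^rc_a,\qquad y_j=c_j+2s-2\sum_{i\in C_j}x_i.$$

Let $e_0,\dots,e_r$ be the unit vectors and $\mathbf 1=(1,\dots,1)$. For $a\ne b$, these formulas show that the following points belong to $\Omega$.

| $(x,c)$ | $s$ | possible values of $y_j$ |
|---|---|---|
| $(x,e_a)$, where $x$ has at most two entries $-1$ | $1$ | $-4,-3,0,1,4,5$ |
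| $(\mathbf 1,e_a+e_b)$ | $2$ | $-2,-1$ |
| $(\mathbf 1,2e_a-e_b)$ | $1$ | $-5,-4,-2$ |

They also show that $(x,0)\in\Omega$ if and only if $x$ is nonconstant on every $C_j$.

Let $S$ consist of the points in the first row and their negatives. Then $|S|=O(g^3)$.

**Lemma 3.1.** *There is an absolute constant $\kappa$ such that the following hold.*

1. *If the instance is not colourable, then $|c|^2-1$ is non-negative and not identically zero on $\Omega$. It vanishes on $S$, and $s=\pm1$ at all its zeros.*
2. *If the instance is colourable, then every quadratic $\psi$ that is non-negative on $\Omega$ satisfies $\max_\Omega\psi\le g^\kappa\,\mathbb E_S\psi$.*

*Proof.* (1) The integer vector $c$ is never $0$, and $|c|^2=1$ means $c=\pm e_a$. The second row of the table gives a point where $|c|^2=2$.

(2) By homogeneity and the bound on $|S|$, it suffices to show that $\psi\le1$ on $S$ implies $\psi\le g^{O(1)}$ on $\Omega$. Both sets are symmetric, and the even part of $\psi$ is at least $\psi/2$. So we may assume that $\psi$ is even:

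$$\psi=-\lambda+\sum_{i<i'}\alpha_{ii'}x_ix_{i'}+\sum_{i,a}\alpha'_{ia}x_ic_a+\sum_a\lambda_ac_a^2+\sum_{a<b}\beta_{ab}c_ac_b.$$

By (2.1) with base point $\mathbf 1$, the polynomial $\psi(\cdot,e_a)$ is $O(g^2)$ on all of $Q_v$. Hence so are its Walsh coefficients $\lambda_a-\lambda$, $\alpha'_{ia}$ and $\alpha_{ii'}$. Since $|c_a|=O(g)$ on $\Omega$, there is $\eta=g^{O(1)}$ with

$$\Big|\psi-\lambda(|c|^2-1)-\sum_{a<b}\beta_{ab}c_ac_b\Big|\le\eta\qquad\text{on }\Omega.$$

Evaluate at a point with $c=0$, which exists by colourability, and at the last two rows of the table. Non-negativity gives

$$\lambda\le\eta,\qquad\lambda+\beta_{ab}\ge-\eta,\qquad4\lambda-2\beta_{ab}\ge-\eta.$$

The last two inequalities give $\lambda\ge-\eta/2$. It follows that $|\lambda|\le\eta$ and $|\beta_{ab}|\le3\eta$, so $\psi\le g^{O(1)}$ on $\Omega$. □

**Theorem 3.2.** *For fixed $q$, recognising sets of uniqueness in degree $q$ is in NP. For $q=2$ it is NP-complete.*

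*Proof.* Consider the affine space, possibly empty, of all $\varphi\in B_q^k$ that vanish on $U$ and have constant Walsh coefficient $1$. The set $U$ is of uniqueness exactly when the inequalities $\varphi(x)\ge0$, $x\in Q_k$, have no common solution in this space. By Helly's theorem, at most $\dim B_q^k$ of them then already have none. The corresponding points form a certificate that can be checked by linear programming.

For hardness, let $U$ be the lift of $S$. If the instance is not colourable, $(|c|^2-1)\circ\pi$ shows that $U$ is not of uniqueness. If it is colourable and $\varphi\in(B_2^k)_+$ vanishes on $U$, then $\mathbb E_S\varphi^*=0$ by Lemma 2.2. Lemma 3.1(2) gives $\varphi^*=0$, so $\varphi=0$. □

## 4. The smallest sets of uniqueness

A set of uniqueness in degree $2$ affinely spans $\mathbb R^k$, since otherwise the square of a nonzero affine function vanishes on it [1]. We now show that any affinely spanning set can be extended to an affine basis of a larger cube without changing which non-negative quadratics vanish on it.

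**Theorem 4.1** (universality). *Let $U\subseteq Q_k$ affinely span $\mathbb R^k$. In deterministic polynomial time one can construct $K>k$ and a set $\widetilde U\subseteq Q_K$ of exactly $K+1$ points such that:*

1. *the projection of $\widetilde U$ to the first $k$ coordinates is $U$;*
2. *every member of $(B_2^K)_+$ that vanishes on $\widetilde U$ depends only on those coordinates.*

*Proof.* Put $N=k+1$. Let $m$ be the least power of $4$ that is at least $|U|$ and at least a sufficiently large absolute constant. Thus $N\le m$. Put $M=m^{26}$ and $n=mM$.

List $U$ with repetitions as $y_1,\dots,y_n$, so that the list is constant on each of $m$ consecutive runs of length $M$. Let $W\subseteq\mathbb R^n$ be the space of vectors constant on these runs. Unit vectors in $W$ have entries of modulus at most $M^{-1/2}$. The space

$$V=\{(\ell(y_a))_{a\le n}:\ell\text{ affine}\}\subseteq W$$

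has dimension $N$. Let the rows of $A$ be an orthonormal basis of $V$, and put $P=A^{\mathsf T}A$. We shall find $n-N$ sign vectors that are nearly orthogonal to $V$ and to each other. They will be the new coordinates.

*Step 1: a nearly flat matrix.* Let $J_4$ be the $4\times4$ matrix of ones, and let $H$ be the Kronecker power of $\frac12J_4-I_4$ of order $n$. It is orthogonal, with entries $\pm n^{-1/2}$. It preserves $W$, because each factor fixes the constant vector.

Let $H_1$ be the first $N$ rows of $H$ and $H_2$ the rest. Put $D=H_1A^{\mathsf T}$ and $C=H_2A^{\mathsf T}$. The columns of $HA^{\mathsf T}$ are unit vectors in $W$, so the entries of $C$ and $D$ have modulus at most $M^{-1/2}$. In particular $\|D\|\le m^{-12}$. Also $\|C\|\le1$. Define

$$T=H_2+C(H_1-A)=H_2(I-P)+CH_1.$$

Using $H_2H_1^{\mathsf T}=0$ we obtain

$$TT^{\mathsf T}=I-C(D+D^{\mathsf T})C^{\mathsf T},\qquad TA^{\mathsf T}=CD.\tag{4.1}$$

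Each entry of $\sqrt n\,T$ differs from the corresponding sign in $\sqrt n\,H_2$ by at most $2N\sqrt n/M\le\delta$, where $\delta=m^{-11}$.

*Step 2: rounding.* Compute a rational matrix $Y$ with entries in $[-1,1]$, each within $1/n$ of the corresponding entry of $(1-\delta)\sqrt n\,T$. This needs only rational Gram–Schmidt and approximate square roots. The entries of $Y$ have modulus at least $1-3\delta$, and $\|n^{-1/2}Y-T\|=O(\delta)$.

Let $Z$ have independent sign entries with mean $Y$, and put $E=Z-Y$. Then $\mathbb E|E_{ja}|^b=O(\delta)$ for $2\le b\le6$. Expand $\operatorname{tr}(EE^{\mathsf T})^3$ over closed walks of length six. A walk contributes to the expectation only if each of its edges is used at least twice. It then has $e\le3$ distinct edges and at most $e+1$ vertices. Hence

$$\mathbb E\operatorname{tr}(EE^{\mathsf T})^3=O(n^2\delta+n^3\delta^2+n^4\delta^3)=O(n^3m^{-6}).$$

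The trace is a sum of at most $n^6$ monomials, so its conditional expectations can be computed in polynomial time. Fix the entries of $Z$ one at a time without increasing the conditional expectation. We obtain a sign matrix with $\|E\|=O(\sqrt n/m)$. By (4.1),

$$\|n^{-1}ZZ^{\mathsf T}-I\|=O(1/m),\qquad\|ZP\|=O(\sqrt n/m).\tag{4.2}$$

The rows of $ZP$ lie in $W$, so its entries are $O(m^{-1/2})$. They are therefore smaller than $1/2$ in modulus.

*Step 3: a law with the same moments.* Let $z_a$ and $b_a$ be the $a$-th columns of $Z$ and $ZP$. Put $K=n-1$ and

$$\widetilde U=\{(y_a,z_a):a\le n\}\subseteq Q_k\times Q_{n-N}=Q_K.$$

Let $G_1$ have unit diagonal and agree off the diagonal with $4n^{-1}ZPZ^{\mathsf T}$. By (4.2), Lemma 2.3 applies to $G=2n^{-1}ZZ^{\mathsf T}-G_1$. Let $\zeta$ be the resulting sign vector.

Choose $a$ uniformly and put $y=y_a$. With probability $1/2$, let $z$ have independent sign coordinates with mean $2b_a$. Otherwise let $z$ be an independent copy of $\zeta$. Then

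$$\mathbb E\,zz^{\mathsf T}=\tfrac12(G_1+G)=n^{-1}ZZ^{\mathsf T}.$$

For affine $\ell$ the vector $w=(\ell(y_a))_a$ lies in $V$, so

$$\mathbb E\,z\,\ell(y)=n^{-1}ZPw=n^{-1}Zw.$$

Thus every member of $B_2^K$ has the same expectation at $(y,z)$ as its average over the list $(y_a,z_a)$. The support of $(y,z)$ is all of $U\times Q_{n-N}$.

Consequently, if $\varphi\in(B_2^K)_+$ vanishes on $\widetilde U$, it vanishes on $U\times Q_{n-N}$. Write

$$\varphi=\varphi_0(y)+\sum_jz_j\ell_j(y)+\sum_{i<j}\alpha_{ij}z_iz_j$$

with $\ell_j$ affine. Then every $\alpha_{ij}$ is zero and every $\ell_j$ vanishes on $U$. As $U$ affinely spans, $\ell_j=0$. This proves (2), and (1) holds by construction.

Finally, an affine function vanishing on $\widetilde U$ vanishes on $U\times Q_{n-N}$, by the same argument applied to its square. It is therefore zero. So the $n=K+1$ listed points affinely span $\mathbb R^K$ and are distinct. □

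**Corollary 4.2.** *A subset of $Q_k$ is of uniqueness in degree $2$ if and only if it is a coordinate projection of a $(K+1)$-point set of uniqueness in degree $2$ in some $Q_K$.*

*Proof.* Coordinate projections of sets of uniqueness are sets of uniqueness. The converse is Theorem 4.1. □

The dimension $K$ is polynomial in $|U|$ by the construction.

**Theorem 4.3.** *It is NP-complete to decide whether $k+1$ given points of $Q_k$ form a set of uniqueness in degree $2$. Equivalently, it is NP-complete to decide whether they admit an Ising MLE.*

*Proof.* Reduce from Theorem 3.2. If $U$ affinely spans, output $\widetilde U$, which is of uniqueness exactly when $U$ is. Otherwise $U$ is not of uniqueness, and we output the four points of a half-cube of $Q_3$. □

## 5. Approximating the likelihood

In an uncolourable instance, Lemma 3.1 forces $s$ to be odd. In a colourable one, $s$ may be even. We make the freedom of almost all the spins depend on this parity.

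For odd $d=2j+1\ge3$, let $f$ be the majority function on $Q_d$. Its Walsh coefficients $\hat f(T)$ vanish for even $|T|$, and

$$\hat f(\{l\})=|\hat f([d])|=\gamma,\qquad\gamma=4^{-j}\binom{2j}{j};$$

see [15, §5.3]. We need an even integer $R$ with

$$R^2<\gamma^{-2}<R^2(1+1/d).\tag{5.1}$$

Such pairs $(d,R)$ exist with $d$ arbitrarily large. By Weyl's equidistribution theorem for $4i^2/\pi$, there are arbitrarily large even $R$ with $|R^2/\pi-j|\le1/8$ for some integer $j$. Stirling's formula gives $\gamma^{-2}=\pi(j+\frac14)+o(1)$. So $\gamma^{-2}-R^2$ lies within $o(1)$ of $[\pi/8,3\pi/8]$, while $R^2/d\to\pi/2$.

Fix such a pair, and put $I=Q_d\times\{1,\dots,g\}$. We consider arrays $\xi=(\xi_{l,i})$ with rows $l\in[d]$ and columns $i\in I$. For $J=(i_1,\dots,i_d)\in I^d$, let $\sigma(J)\in Q_d$ be the coordinatewise product of the $Q_d$-components of $i_1,\dots,i_d$. Put

$$\lambda_J(\xi)=\sum_{l=1}^d\sigma_l(J)\,\xi_{l,i_l}.$$

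For a sign array $\xi$, define $z(\xi)\in\{-1,+1\}^{I^d}$ by $z_J(\xi)=\operatorname{sign}\lambda_J(\xi)$. Let $\Xi$ be a list of $O_d(g^d)$ sign arrays on which any $2d$ entries are independent and uniform. Such a list can be constructed in polynomial time [14].

**Lemma 5.1.**

1. *The sum $\sum_J|\lambda_J(\xi)|$ has the same value $\Lambda_0$ at every sign array $\xi$.*
2. *There is a random pair $(\xi',z')$, with entries of $\xi'$ in $\{0,\pm R\}$ and of $z'$ in $\{\pm1\}$, whose first and second moments equal those of $(\xi,z(\xi))$ over $\Xi$. It has two further properties.*
   - *On an event of probability $\rho=\rho(d,R)>0$, we have $\xi'=0$ and $z'$ is uniform.*
   - *Its support contains every $(R\epsilon,z)$, where $z$ is any sign vector and $\epsilon$ has signs in one row and zeros elsewhere.*

*Proof.* Write $\sigma_T(J)=\prod_{l\in T}\sigma_l(J)$.

(1) The function $|x_1+\dots+x_d|$ is even and $d$ is odd. So its Walsh expansion involves only proper subsets $T$ of $[d]$. For nonempty such $T$, choose $l\notin T$. Summing $\sigma_T(J)\prod_{l'\in T}\xi_{l',i_{l'}}$ over $i_l$ gives zero. Only the constant term survives the sum over $J$.

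(2) Over $\Xi$ all means vanish and the entries of $\xi$ are orthonormal. The Walsh expansion of $f$ gives

$$\mathbb E_\Xi\,\xi_{l,i}z_J=\gamma\,\sigma_l(J)\,\mathbf 1_{\{i_l=i\}},\qquad
\mathbb E_\Xi\,z_Jz_{J'}=\sum_{T:\,J|_T=J'|_T}\hat f(T)^2\sigma_T(J)\sigma_T(J').\tag{5.2}$$

Choose a random $T\subseteq[d]$ with probabilities

$$p_T=R^{-2}\ \ (|T|=1),\qquad p_T=\hat f(T)^2\ \ (1<|T|<d),\qquad p_{[d]}=\rho=(d+1)\gamma^2-dR^{-2}.$$

They sum to $1$ by Parseval's identity, and $\rho>0$ by (5.1).

If $T=[d]$, take $\xi'=0$ and $z'$ uniform. Otherwise draw independent uniform signs $\epsilon_h$, $h\in I^T$. Given these, let the $z'_J$ be independent signs with means

$$\hat f(T)\,p_T^{-1/2}\,\sigma_T(J)\,\epsilon_{J|_T}.$$

These means have modulus at most $1$. For $|T|=1$ their modulus is $\gamma R<1$. If $T=\{l\}$, let row $l$ of $\xi'$ be $R\epsilon$ and let the other rows be zero. If $|T|>1$, let $\xi'=0$.

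All first moments vanish, and the entries of $\xi'$ are orthonormal. Only $T=\{l\}$ contributes to $\mathbb E\,\xi'_{l,i}z'_J$, and it gives the first value in (5.2). For $J\ne J'$, each proper $T$ contributes exactly its term in the second formula, and $T=[d]$ contributes to neither side. The two further properties hold by construction. □

**Theorem 5.2.** *Fix $0<\varepsilon<1/2$. Given a sample of at most $k^{1+\varepsilon}$ points of $Q_k$, it is NP-hard to distinguish the following cases.*

- *(a) The Ising MLE exists, and $\mathcal L\ge k^{1-\varepsilon}$.*
- *(b) The Ising MLE does not exist, the facial set has at most $2^{k^\varepsilon}$ points, and $\mathcal L\le k^\varepsilon$.*

*Since $\varepsilon$ is arbitrary, approximating $\mathcal L$ within a factor $k^{1-\varepsilon}$ on such samples is NP-hard as well.*

*Proof.* Take $\Omega$ and $S$ from Section 3. Fix $(d,R)$ satisfying (5.1) with $d>(\kappa+6)/\varepsilon$. Adding unused vertices, we may assume that $g$ is large in terms of $d$ and $\varepsilon$. Consider the box

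$$\Omega'=\Omega\times\{-R-5,\dots,R+5\}^{[d]\times I}\times\{-1,+1\}^{I^d},$$

with points $(\omega,t,z)$. Use the linear coordinates $(\omega,\xi,z)$, where

$$\xi_{l,i}=2t_{l,i}-s.$$

All entries of $\xi$ have the parity of $s$. For each $\omega$, every integer array of that parity with entries in $[-R,R]$ occurs.

Let $S'$ list the points $(\omega,\xi,z(\xi))$ with $\omega\in S$ and $\xi\in\Xi$. The sample $U$ is the lift of $S'$. The box has $O_d(g)$ integer coordinates, so

$$k=|I|^d+O_d(g)=\Theta_d(g^d),\qquad|U|=O_d(g^{d+5})\le k^{1+\varepsilon}.$$

*The uncolourable case.* For large $\Lambda$ consider the quadratic

$$\Phi=\Lambda^2\big(|c|^2-1\big)+\Lambda\sum_{l,i}\big(\xi_{l,i}^2-1\big)+\Big(\Lambda_0-\sum_Jz_J\lambda_J(\xi)\Big).$$

The first term is non-negative by Lemma 3.1(1). Where it vanishes, $s$ is odd, so the second term is non-negative. Where both vanish, $\xi$ is a sign array. The third term is then non-negative by Lemma 5.1(1), and it vanishes only for $z=z(\xi)$.

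As $\Omega'$ is finite, for large $\Lambda$ we have $\Phi\ge0$, with equality only where all three terms vanish. The zero set $F$ of $\Phi\circ\pi$ contains $U$. On $F$ the $|I|^d$ spins $z$ are determined by the other spins, so

$$\log_2|F|=O_d(g)\le k^\varepsilon.$$

The facial set lies in $F\ne Q_k$. As $\beta\to\infty$, the Ising laws proportional to $e^{-\beta\,\Phi\circ\pi}$ tend to the uniform law on $F$. Hence $\mathcal L\le\log_2|F|$, and (b) holds.

*The colourable case.* Let $\varphi\in(B_2^k)_+$. Write $\varphi^*$ as a quadratic in $(\omega,\xi,z)$, multilinear in $z$. By Lemma 5.1(2),

$$\psi(\omega):=\mathbb E_\Xi\,\varphi^*(\omega,\xi,z(\xi))=\mathbb E\,\varphi^*(\omega,\xi',z')$$

as polynomials in $\omega$. When $s$ is odd, the first average is over points of $\Omega'$. When $s$ is even, the second is. So $\psi\ge0$ on all of $\Omega$. Lemmas 3.1(2) and 2.2 give

$$\max_\Omega\psi\le g^\kappa\,\mathbb E_{S'}\varphi^*\le O_d(g^{\kappa+4})\,\mathbb E_U\varphi.\tag{5.3}$$

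Apply this first to $\varphi=-\log_2p$, for an Ising law $p$. With the other spins fixed, $\sum_zp\le1$. By Jensen's inequality, the average of $\varphi$ over uniform $z$ is at least $|I|^d$. Hence $\psi(\omega)\ge\rho|I|^d$ whenever $s$ is even. By (5.3),

$$\mathcal L\ge\frac{\rho|I|^d}{O_d(g^{\kappa+4})}\ge k^{1-\varepsilon}.$$

To show that the MLE exists, suppose instead that $\varphi$ vanishes on $U$. Then $\psi=0$ on $\Omega$. Fix $\omega$ with $s$ even, and fix any $z$. The quadratic $\xi\mapsto\varphi^*(\omega,\xi,z)$ vanishes at $0$ and at $\pm R\epsilon$, for all the arrays $\epsilon$ in Lemma 5.1(2). So its linear part and its homogeneous quadratic part both vanish at every $\epsilon$.

These arrays span, so the linear part is zero. Averaging over them shows that the quadratic part has trace zero. That part is non-negative on arrays with entries in $\{0,\pm2\}$. Arrays with one nonzero entry show that its diagonal coefficients are non-negative, hence zero. Arrays with two nonzero entries then show that its other coefficients vanish.

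Thus the coefficients of the nonconstant monomials in $(\xi,z)$ vanish whenever $s$ is even. They are affine functions of $\omega$, and the points of $\Omega$ with $s$ even affinely span. So they vanish identically. Therefore $\varphi^*=\psi=0$ and $\varphi=0$, which proves (a). □

## 6. Higher degrees

We first need explicit smallest sets in every degree.

**Proposition 6.1.** *For $0\le q<k$,*

$$u(k,q)=\sum_{i\le m}\binom ki\quad\text{if }q=2m,\qquad u(k,q)=2\sum_{i\le m}\binom{k-1}i\quad\text{if }q=2m+1.$$

*For fixed $q$, a set $E_{k,q}$ attaining this size can be listed in polynomial time.*

*Proof.* Let $q=2m$. The lower bound is [1, Theorem 3.1]: a smaller set lies in the zero set of a nonzero $\ell\in B_m^k$, hence of $\ell^2$.

For the upper bound, let $E_{k,q}$ consist of the points whose number of positive coordinates lies in

$$D=\big(\{m,m-2,\dots\}\cup\{k-m+1,k-m+3,\dots\}\big)\cap[0,k].$$

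It has the stated size. The set $D$ has $m+1$ elements, no two adjacent, and contains exactly one of $0$ and $k$. So there are integers $t_0<\dots<t_{2m+1}$ in $[0,k]$ lying alternately inside and outside $D$, in one order or the other.

Let $\varphi\in(B_{2m}^k)_+$ vanish on $E_{k,q}$. Its average on level $t$ is a polynomial $h(t)$ of degree at most $2m$. Therefore

$$\sum_i\frac{h(t_i)}{\prod_{j\ne i}(t_i-t_j)}=0.$$

The denominators alternate in sign, $h$ vanishes on $D$, and $h(t_i)\ge0$. Hence all $2m+2$ values vanish. So $h=0$, and $\varphi=0$.

For $q=2m+1$, Lemma 2.1 gives the upper bound. Multiplication by $1\pm x_1$ shows that each half-cube $x_1=\pm1$ must contain a set of uniqueness in degree $2m$. This gives the lower bound. □

**Remark 6.2.** By linear programming duality, $U$ is of uniqueness in degree $q$ exactly when some function orthogonal to $B_q^k$ is positive off $U$. The functions orthogonal to $B_q^k$ are the products of parity with members of $B_{k-q-1}^k$. So $u(k,q)$ is the least number of points at which a polynomial of degree $k-q-1$ fails to have the sign of parity. Aspnes, Beigel, Furst and Rudich [4] studied this quantity, and their lower bound is that of [1], obtained by the same squaring. We claim no novelty for Proposition 6.1.

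**Theorem 6.3.** *Fix $q\ge2$. Recognising sets of uniqueness in degree $q$ is NP-complete, even for sets $U\subseteq Q_k$ with $|U|\le(1+k^{-1/2})u(k,q)$. For $q=2,3$ it is NP-complete even when $|U|=u(k,q)$.*

*Proof.* Membership in NP is Theorem 3.2. The last assertion follows from Theorem 4.3 and Lemma 2.1.

Let $q$ be even, and let $U\subseteq Q_k$ be an instance produced in Theorem 3.2, with $k$ large. In $Q_k\times Q_{q-2}$ put

$$U_1=\big(U\times\{\mathbf 1\}\big)\cup\big(E_{k,q}\times(Q_{q-2}\setminus\{\mathbf 1\})\big).$$

A non-negative $\varphi(x,w)$ of degree at most $q$ that vanishes on the second part vanishes whenever $w\ne\mathbf 1$. So it equals $\psi(x)\prod_i(1+w_i)$, with $\psi\in(B_2^k)_+$. Every such product has degree at most $q$ and vanishes on the second part. Hence $U_1$ is of uniqueness in degree $q$ exactly when $U$ is of uniqueness in degree $2$.

Choose $y_0\in U_1$, put $K=(|U_1|+k+q)^3$, and let

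$$U_2=\big(\{y_0\}\times E_{K,q}\big)\cup\big(U_1\times E_{K,q-1}\big).$$

It projects onto $U_1$, so it is not of uniqueness if $U_1$ is not.

Suppose $U_1$ is of uniqueness, and let $\varphi(y,z)\ge0$ of degree at most $q$ vanish on $U_2$. First, $\varphi(y_0,\cdot)=0$. Thus $\varphi(y,\cdot)=\varphi(y,\cdot)-\varphi(y_0,\cdot)$ has degree at most $q-1$, and it vanishes identically for each $y\in U_1$. For each $z$ the function $\varphi(\cdot,z)$ now vanishes on $U_1$, so $\varphi=0$.

Let $k'=K+k+q-2$ be the dimension of the cube containing $U_2$. Since $q$ is even, Proposition 6.1 gives

$$|U_2|\le\big(1+O_q(|U_1|/K)\big)\,u(K,q)\le\big(1+O_q(k'^{-2/3})\big)\,u(k',q).$$

This proves the claim for even $q$. For degree $q+1$ use $U_2^\pm$, Lemma 2.1 and the identity $u(k'+1,q+1)=2u(k',q)$. □

## 7. Scope of the statements

In the abstract, "polynomially larger dimension" means polynomial in the number of points of the given set, as in Theorem 4.1. It does not mean polynomial in $k$ alone, which is impossible when the set has exponentially many points.

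Beyond textbook facts, the proofs quote three results: the criterion of [3], the NP-completeness of two-colouring $3$-uniform hypergraphs [10], and the $2d$-wise independent sample spaces of [14]. No step rests on a computer calculation.
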